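# Basis Selection from Many Measurement Vectors: Convergence of M-FOCUSS on Random Dictionaries and the Critical Exponent p = 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the FOCUSS algorithm for multiple measurement vectors (M-FOCUSS), started from the minimum norm solution with $p<1$, selects the correct basis vectors. The dictionary is $m\times n$ with i.i.d. sub-Gaussian entries. The solution has $k$ nonzero rows of comparable norms and a stable rank exceeding a power of $\ln n$. We take $k/n\to\rho$ and $m/n\to\delta$ with $0<\rho<\delta<1$. With high probability, the unmodified algorithm converges superlinearly to the true solution whenever $\delta$ exceeds an explicit threshold. For $\rho\le 4/5$, this threshold equals the counting limit $\rho$ if and only if $p\le 2/3$. For $p>2/3$, equal row norms and $\delta$ slightly above $\rho$, the algorithm fails to converge to the true solution. Above the threshold, the regularized algorithm finds the exact support at a fixed, sufficiently high signal to noise ratio.

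## 1 Introduction

This paper asks whether FOCUSS, applied to a nonconvex diversity measure, finds the basis vectors that generated the data. Rao and Kreutz-Delgado [1] extended FOCUSS [2] to multiple measurement vectors (MMV), expecting that averaging over the vectors would make the selection reliable. They proved that each iteration lowers the diversity measure; see also [3]. For $p<1$ the measure has many local minima, and descent does not say which one is reached.

We work in the random model of Section 2. Section 3 makes the averaging effect precise: the norm of every row follows a deterministic recursion. Section 4 proves exact recovery above an explicit threshold. For $p\le2/3$ and $\rho\le4/5$, any fixed ratio $m/k>1$ suffices. No method can work with $m<k$, since the correct columns are then linearly dependent. The same section shows that the exponent $2/3$ cannot be raised. Section 5 treats noise.

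To our knowledge, earlier recovery guarantees for reweighted least squares with $p<1$ are local. Daubechies et al. [4] proved convergence of order $2-p$ near the solution for a smoothed variant, while the global results of [4, 5] concern $p=1$. Kaushik et al. [6] obtained precise asymptotics for reweighting schemes, including grouped ones, using fresh data at each iteration. Zheng et al. [7] studied $\ell_p$ minimization through message passing and the replica method. Here one dictionary is reused throughout, and there is no smoothing, warm start or knowledge of $k$.

Other algorithms also profit from averaging. In the related block sparse model with long blocks, the convex threshold tends to $2\rho-\rho^2$, and message passing with James–Stein shrinkage approaches $\rho$ [8]. Under our assumptions, thresholding in the spirit of [9] also finds the support. What is new is the global analysis of the nonconvex iteration itself, with its threshold and critical exponent. The proofs combine the resolvent method of [10] with leave-one-out trajectories, as used for gradient descent in [11].

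## 2 Minimizing Diversity Measures

The data are $B=AX^\circ+V$, where $A$ is $m\times n$ with columns $a_i$, and $X^\circ$ is $n\times L$. The $i$th row of $X$ is $x[i]$. The diversity measure of [1] is

$$J^{(p)}(X)=\operatorname{sgn}(p)\sum_i\|x[i]\|^p,\qquad p<1,$$

read as $\sum_i\ln\|x[i]\|$ when $p=0$. M-FOCUSS with regularization parameter $\lambda\ge0$ is

$$X_t=G_tA^T(AG_tA^T+\lambda I)^{-1}B,\qquad G_{t+1}=\operatorname{diag}(\|x_t[i]\|^{2-p}),\qquad G_0=I. \tag{1}$$

For $\lambda=0$ the first formula means $G_t^{1/2}(AG_t^{1/2})^+B$. This is algorithm (14) of [1], started from the minimum norm solution.

We assume the following throughout.

- The entries of $\sqrt mA$ are real and i.i.d., with mean 0, variance 1 and sub-Gaussian norm at most $K$.
- $X^\circ$ is deterministic, with row support $S$ of size $k$. The energies $v_i=\|x^\circ[i]\|^2$ lie in $[1,R]$ for $i\in S$.
- $k/n\to\rho$ and $m/n\to\delta$, where $0<\rho<\delta<1$.
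- $V$ is independent of $A$, with i.i.d. $N(0,\sigma^2/L)$ entries.

The effective number of measurement vectors is the stable rank $L_e$. We put

$$L_e=\|X^\circ\|_F^2/\|X^\circ\|^2\le\min(L,k),\qquad \xi=\sqrt{(\ln n)/L_e},$$

where $\|\cdot\|$ is the Euclidean or spectral norm. For rows with independent uniform directions and $L\le k$, $L_e$ is of order $L$.

Positive constants $c,C$ depend only on $p,\rho,\delta,R,K$, and $C_\lambda$ may also depend on $\lambda$. We write $f\asymp g$ for $cg\le f\le Cg$. "With high probability" means with probability at least $1-1/n$ for all large $n$, uniformly in $X^\circ$.

Two standard facts are needed. First, an $N\times N'$ matrix, $N\ge N'$, with entries like those of $\sqrt mA$ satisfies

$$P\big(s_{\min}\le u(\sqrt N-\sqrt{N'-1})\big)\le(Cu)^{N-N'+1}+e^{-cN},$$

and has norm at most $C\sqrt N$ except with probability $e^{-cN}$ [12]. Together with Gaussian tail bounds for $V$, this gives, except with probability $Cne^{-cn}$,

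$$\|A\|\le C,\quad A_S^TA_S\succeq cI,\quad \sum_{j\ne i}a_ja_j^T\succeq cI\ \ \forall i,\quad \|V\|_F\le C\sigma\sqrt n,\quad\|V\|\le C\sigma\sqrt{n/L_e}. \tag{2}$$

Second, let a matrix $H$ and a vector $h$ be independent of $a_i$. The Hanson–Wright inequality [13] and the sub-Gaussian tail bound give, except with probability $n^{-10}$,

$$\Big|a_i^THa_i-\frac{\operatorname{tr}H}{m}\Big|\le C\,\frac{\|H\|_F\sqrt{\ln n}+\|H\|\ln n}{n},\qquad |a_i^Th|\le C\|h\|\sqrt{\frac{\ln n}{n}}. \tag{3}$$

Our proofs use $O(n^3)$ bounds of this type. We work on the event that all of them and (2) hold.

## 3 The Averaging Effect

Let $\beta=1-p/2$. Given positive weights $\gamma_i$, define $\theta>0$, $\ell_i$ and $\tau>0$ by

$$\ell_i=\frac{\gamma_i}{\gamma_i+\theta},\qquad \sum_i\ell_i+\frac{m\lambda}{\theta}=m,\qquad \tau^2=\frac{m\sigma^2+\sum_i(1-\ell_i)^2v_i}{m-\sum_i\ell_i^2}. \tag{4}$$

The predicted row energies and the next weights are

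$$y_i=\ell_i^2(v_i+\tau^2),\qquad \gamma_i^{\rm next}=y_i^\beta. \tag{5}$$

Start with all weights equal to 1, and add a subscript $t$ when needed. All rows outside $S$ share the same values, which we denote by the row index 0.

Informally, $x_t[i]$ is $\ell_i$ times the sum of $x^\circ[i]$ and an interference vector. Averaging makes the interference nearly orthogonal to $x^\circ[i]$ and gives it nearly the same norm $\tau$ in every row.

### 3.1 Preparatory Results

Let $\epsilon=\frac12\min(\rho,\delta-\rho,1-\delta)$ and $\lambda_0=(\epsilon/3)^{2-p}$.

**Lemma 1** *Let $0\le\lambda\le\lambda_0$ and $0\le\sigma\le1$. At every step of the recursion, $\gamma_0\le\gamma_i\asymp1$ for $i\in S$, and*

$$\theta\asymp\lambda+\gamma_0\le C,\qquad m-\sum_i\ell_i^2\ge\epsilon^2n,\qquad\tau\asymp\sigma+\theta.$$

*Consequently,*

$$\theta_{t+1}\le C\big(\lambda+(\sigma+\theta_t)^{2-p}\big). \tag{6}$$

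Proof: Suppose $\gamma_i\ge\max(\gamma_0,\lambda_0)$ on $S$, as holds initially. Then $n\ell_0\le m$, so $1-\ell_0\ge\epsilon$ and $\theta\ge\epsilon\gamma_0$. Also $\theta\ge\lambda$, and

$$\epsilon n\le m-k\le(n-k)\ell_0+m\lambda/\theta\le n(\gamma_0+\lambda)/\theta.$$

It follows that $m-\sum\ell_i^2=\sum\ell_i(1-\ell_i)+m\lambda/\theta\ge\epsilon^2n$. Hence $\tau\le C$, and the next weights are at most $C$.

On $S$ we have $\theta\le2\gamma_i/\epsilon$, so $\ell_i\ge\epsilon/3$ and $y_i^\beta\ge\max(y_0^\beta,\lambda_0)$. This closes the induction. Finally, $1-\ell_i\asymp\theta$ on $S$, which gives $\tau\asymp\sigma+\theta$. ∎

Call nonnegative weights $g$ *regular at scale* $\theta\le C$ if $g_i\asymp1$ on $S$ and $\lambda+g_j\asymp\theta$ off $S$. Write

$$G=\operatorname{diag}(g),\quad M=\lambda I+AGA^T,\quad\Lambda=M^{-1}B,\quad U=A^T\Lambda.$$

If $u_j$ is the $j$th row of $U$, the resulting iterate has rows $x[j]=g_ju_j$.

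**Lemma 2** *For regular weights, $\|M^{-1}\|\le C/\theta$, $\|M^{-1}A_S\|\le C$ and $\|M^{-1}AG\|\le C$. The columns of $I-GA^TM^{-1}A$ indexed by $S$ form a matrix of norm at most $C\theta$. Moreover,*

$$\|\Lambda\|_F\le C(1+\sigma/\theta)\sqrt n,\qquad\|\Lambda\|\le C(1+\sigma/\theta)\sqrt{n/L_e}. \tag{7}$$

*The same holds after deleting one column of $A$ and the matching row of $X^\circ$.*

Proof: By (2), $M\succeq c(\lambda+\min_jg_j)I\succeq c\theta I$. Write $M=M_0+A_SG_SA_S^T$, where $\|M_0\|\le C\theta$. Then

$$G_SA_S^TM^{-1}=A_S^+(I-M_0M^{-1}).$$

This bounds $M^{-1}A_S$, and hence $M^{-1}AG$. The columns in question consist of the blocks $A_S^+M_0M^{-1}A_S$ and $-G_{S^c}A_{S^c}^TM^{-1}A_S$, both of norm at most $C\theta$. Finally, (7) follows from $B=A_SX_S^\circ+V$. The bounds used from (2) survive the deletion of a column. ∎

Primes will refer to the problem with column $i$ deleted, data $B'=B-a_ix^\circ[i]$, and its own weights $g'_j$, $j\ne i$.

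**Lemma 3** *If $M$ and $M'$ are invertible, then*

$$\Lambda-\Lambda'=M'^{-1}\Big[a_i(x^\circ[i]-x[i])-\sum_{j\ne i}(g_j-g_j')a_ju_j\Big]. \tag{8}$$

*Put $q_i=a_i^TM'^{-1}a_i$ and $h_i=a_i^T\Lambda'-e_i$, where $e_i=\sum_{j\ne i}(g_j-g'_j)(a_i^TM'^{-1}a_j)u_j$. Then*

$$u_i=\frac{q_ix^\circ[i]+h_i}{1+g_iq_i},\qquad x[i]-x^\circ[i]=\frac{g_ih_i-x^\circ[i]}{1+g_iq_i}. \tag{9}$$

Proof: Subtract $M'\Lambda'=B'$ from $M\Lambda=B$ to get (8). Then multiply by $a_i^T$ and use $x[i]=g_iu_i$. ∎

### 3.2 Accuracy of the Recursion

**Theorem 1** *Let $\lambda=\sigma=0$, or let $0<\lambda\le\lambda_0$ and $0\le\sigma\le1$. There is a constant $C$, depending also on $\lambda$ in the second case, for which the following holds with high probability. For all $i$, and all $t$ with $C^{t+1}\xi\le1/2$, the ratios*

$$\frac{\|x_t[i]\|^2}{y_{t,i}}\qquad\text{and}\qquad\frac{\|x_t[i]-x^\circ[i]\|^2}{(1-\ell_{t,i})^2v_i+\ell_{t,i}^2\tau_t^2}$$

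*differ from 1 by at most $C^{t+1}\xi$.*

Proof: In this proof constants may depend on $\lambda$, so that $\sigma/\theta\le C$.

For each $i$, run (1) on the primed problem, clipping each weight $g'_{t,j}$ to the interval $[\gamma_{t,j}/2,\,2\gamma_{t,j}]$. This trajectory is defined whenever the reduced dictionary has full row rank. It is independent of $a_i$, so (3) applies to its matrices. Define

$$\Delta_t=\max_j\Big|\ln\frac{g_{t,j}}{\gamma_{t,j}}\Big|,\qquad D_t=\max_i\Big(\sum_{j\ne i}\ln^2\frac{g_{t,j}}{g'_{t,j}}\Big)^{1/2},\qquad\eta_t=\Delta_t+(1+D_t)\xi.$$

Then $\eta_0=\xi\ge n^{-1/2}$. It suffices to show that if $\eta_t\le c$, then both ratios are $1+O(\eta_t)$, $\Delta_{t+1}\le C\eta_t$, and $D_{t+1}\le C(1+D_t)$.

Drop the index $t$. By Lemma 1, the weights $g$, $g'$ and $\gamma$ are all regular at the scale $\theta$ of (4).

*Step 1: the value of $q_i$.* Let $\bar M$ be built from the deterministic weights $\gamma$, and let $\bar M_i=\bar M-\gamma_ia_ia_i^T$. Put $\bar q=\operatorname{tr}\bar M^{-1}/m$ and $\bar q_i=a_i^T\bar M_i^{-1}a_i$. The traces of $\bar M_i^{-1}$ and $\bar M^{-1}$ differ by at most $\|\bar M_i^{-1}\|$. So (3) gives $\bar q_i=\bar q+O(\xi/\theta)$. By the Sherman–Morrison formula,

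$$m=\operatorname{tr}(\bar M^{-1}\bar M)=\sum_i\frac{\gamma_i\bar q_i}{1+\gamma_i\bar q_i}+m\lambda\bar q.$$

Comparison with (4) shows that $1/\theta$ lies between the least and the greatest of $\bar q,\bar q_1,\dots,\bar q_n$. Thus $\theta\bar q=1+O(\xi)$. Lemma 2 also gives

$$|\operatorname{tr}(M'^{-1}-\bar M_i^{-1})|=\Big|\sum_{j\ne i}(\gamma_j-g_j')a_j^T\bar M_i^{-1}M'^{-1}a_j\Big|\le\frac C\theta(n\Delta+\sqrt nD).$$

Another use of (3) yields $\theta q_i=1+O(\eta)$.

*Step 2: the interference.* Since $\|g_j'M'^{-1}a_j\|\le C$, (3) gives $|g'_ja_i^TM'^{-1}a_j|\le C\sqrt{(\ln n)/n}$. By (7),

$$\|e_i\|\le C\|U\|\,D\sqrt{(\ln n)/n}\le CD\xi.$$

This is where the stable rank controls the dependence of the weights on $a_i$. Apply (3) with $H=\Lambda'\Lambda'^T$ and $h=\Lambda'x^\circ[i]^T$ to obtain

$$\|h_i\|^2=\|\Lambda'\|_F^2/m+O(\eta),\qquad\langle h_i,x^\circ[i]\rangle=O(\eta).$$

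Now (9) gives $\|u_i\|\le C$ and $\|x[i]-x^\circ[i]\|\le C\theta$ for every $i$. Substituting these bounds in (8),

$$\|\Lambda-\Lambda'\|_F\le C(1+D). \tag{10}$$

Therefore $\|h_i\|^2=s+O(\eta)$ for every $i$, where $s=\|\Lambda\|_F^2/m$.

*Step 3: the value of $s$.* Since $A(X-X^\circ)=V-\lambda\Lambda$,

$$\sum_i\langle u_i,x[i]-x^\circ[i]\rangle=\langle\Lambda,V\rangle-m\lambda s. \tag{11}$$

By (9) and the first two steps, the $i$th term on the left is

$$\theta\big[\ell_i(1-\ell_i)s-(1-\ell_i)^2v_i/\theta^2+O(\eta)\big].$$

In the noisy case we also need $\langle\Lambda,V\rangle$. The difference $\Lambda-\bar M^{-1}B=\bar M^{-1}A\operatorname{diag}(\gamma-g)U$ has Frobenius norm at most $C\Delta\sqrt n$. Given $A$, the Gaussian tail bound and the Hanson–Wright inequality, applied to $V$, give

$$\langle\bar M^{-1}B,V\rangle=\sigma^2\operatorname{tr}\bar M^{-1}+O(\sqrt{n\ln n}).$$

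Hence $\langle\Lambda,V\rangle=m\sigma^2/\theta+O(n\eta)$, and here $\theta\ge\lambda$. In both cases, (11) divided by $\theta$ becomes

$$\Big(m-\sum_i\ell_i^2\Big)(s-\tau^2/\theta^2)=O(n\eta).$$

By Lemma 1, $s=\tau^2/\theta^2+O(\eta)$ and $\tau/\theta\ge c$. Substitution in (9) shows that both ratios are $1+O(\eta)$. In particular, $\Delta_{t+1}\le C\eta$.

*Step 4: the next primed weights.* The next weight $(g_j\|u_j\|)^{2-p}$ lies inside its clipping interval. Also $\sqrt{y_j}/\gamma_j\ge c$, by Lemma 1. For $b\in[\gamma_j/2,2\gamma_j]$, the clipped value of $(bz)^{2-p}$ is constant on $0\le z\le\sqrt{y_j}/(4\gamma_j)$. Its logarithm is therefore a $C$-Lipschitz function of $(\ln b,z)$. With (10), this gives

$$D_{t+1}\le C\big(D+\max_i\|A^T(\Lambda-\Lambda')\|_F\big)\le C(1+D).\qquad∎$$

## 4 Basis Selection without Noise

In this section $\lambda=\sigma=0$. Let $\alpha=2-1/\beta=(2-2p)/(2-p)$. For $w>0$ and $0<r\le1$, put

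$$\psi(w,r)=\frac{(1-\rho)w}{1+w}+\frac{\rho w}{r+w},\qquad d(w,r)=\frac{1-\rho}{\rho}\,w+\frac{(1+w)^2r}{r+w}.$$

Call $(w,r)$ *blocking* if $r^\alpha\ge d(w,r)$. The threshold is

$$\delta_p(\rho)=\sup\big(\{\rho\}\cup\{\psi(w,r):(w,r)\text{ is blocking}\}\big). \tag{12}$$

### 4.1 The Threshold

**Lemma 4** *(a) $\delta_p(\rho)=\rho$ if $p\le0$, and also if $p\le2/3$ and $\rho\le4/5$.*

*(b) $\delta_p(\rho)>\rho$ if $2/3<p<1$.*

*(c) $\delta_p(\rho)<2\rho-\rho^2$ for every $p<1$.*

Proof: (a) If $p\le0$, then $r^\alpha\le r<d$, so no pair is blocking. If $p\le2/3$, then $r^\alpha\le\sqrt r$, and there are two cases. For $r\ge w^2$ we have $r+w\le(1+w)\sqrt r$, so $d>\sqrt r$. For $r<w^2$ we have $r+w<w(1+w)$, so $\rho\le4/5$ gives $d>w/4+r/w\ge\sqrt r$.

(b) Here $\alpha<1/2$. Take $r=(1-\rho)w^2/(2\rho)$ with $w$ small. Then $d=O(w)$, so the pair is blocking. Moreover $\psi=\rho+(1-\rho)w/2+O(w^2)>\rho$.

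(c) Put $b=\rho/(1-\rho)$. A blocking pair has $w\le br^\alpha$, so

$$\psi\le(1-\rho)\frac{br^\alpha}{1+br^\alpha}+\frac{\rho b}{r+b}.$$

The right side is continuous on $0\le r\le1$ and everywhere less than $(1-\rho)\rho+\rho$. ∎

To connect (12) with the recursion, set $w=\gamma_0/\theta$ and $r_i=\gamma_0/\gamma_i\le1$. Then $w\asymp1$ and $1-\ell_i=r_i/(r_i+w)$. From (4), $\sum(1-\ell_i)^2(v_i+\tau^2)=(n-m)\tau^2$. Dividing by $n(1-\ell_0)^2\tau^2$ gives

$$\frac1n\sum_ir_i^2\,\frac{y_i}{y_0}=(1+w)^2\Big(1-\frac mn\Big). \tag{13}$$

At a fixed point the left side would equal $\frac1n\sum r_i^\alpha$. The next lemma excludes this, whatever the row energies are.

**Lemma 5** *If $\delta>\delta_p(\rho)$, there is $\kappa>0$ such that, for large $n$ and at every step,*

$$\frac1n\sum_ir_i^\alpha\le(1+w)^2(1-m/n)-\kappa.$$

Proof: Suppose not. Taking limits of $w$ and of the empirical law of $(r_i)_{i\in S}$ along a subsequence gives $w>0$ and a law $\pi$ on $[0,1]$ with

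$$1-\delta=\frac{1-\rho}{1+w}+\rho\int\frac r{r+w}\,d\pi,\qquad1-\rho+\rho\int r^\alpha d\pi\ge(1+w)^2(1-\delta).$$

Let $z=r/(r+w)$, which ranges over $[0,z_1]$ with $z_1=1/(1+w)$. The second derivative of $r^\alpha=(wz/(1-z))^\alpha$ in $z$ has the sign of $2z-1+\alpha$. So this function is concave on some $[0,z_0]$ and convex on $[z_0,z_1]$, where either interval may be a point.

Move the mass of $[z_0,z_1]$ to its two endpoints, preserving its mean. Then collect the mass of $[0,z_0]$ at its mean. Both displayed relations persist. Now $\pi$ has some mass $\rho'/\rho$ at one point $r$, and the rest at 1. Eliminating $\delta$,

$$\rho'\Big[r^\alpha-\frac{(1+w)^2r}{r+w}\Big]\ge(1-\rho')w>0.$$

Thus $r>0$ and $0<\rho'\le\rho$, so $(w,r)$ is blocking. But then

$$\delta=\frac{(1-\rho')w}{1+w}+\frac{\rho'w}{r+w}\le\psi(w,r)\le\delta_p(\rho),$$

a contradiction. ∎

### 4.2 Convergence Results

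**Lemma 6** *If $\delta>\delta_p(\rho)$, then $\theta_t\le C\exp(-c(2-p)^t)$ for large $n$ and all $t$.*

Proof: We first show that the recursion has a descent property. Unmarked symbols refer to step $t\ge1$, and tildes to step $t-1$. At either step, $\sum\ell_i=m$ and $\sum[(1-\ell_i)^2v_i+\ell_i^2\tau^2]=m\tau^2$. Using $\theta\ell_i/\gamma_i=1-\ell_i$ and the Cauchy–Schwarz inequality,

$$\theta\sum_i\frac{\ell_i\tilde\ell_i(v_i+\tau\tilde\tau)-y_i}{\gamma_i}=m\tau\tilde\tau-\sum_i\big[(1-\ell_i)(1-\tilde\ell_i)v_i+\ell_i\tilde\ell_i\tau\tilde\tau\big]\ge0.$$

Also $\ell_i\tilde\ell_i(v_i+\tau\tilde\tau)\le\sqrt{y_i\tilde y_i}$. Let $f$ be a primitive of $y^{-\beta}$. Since $f$ is concave and $\gamma_i=\tilde y_i^\beta$,

$$\sum_i\frac{(\sqrt{\tilde y_i}-\sqrt{y_i})^2}{\gamma_i}\le\sum_i\frac{\tilde y_i-y_i}{\gamma_i}\le\sum_i\big[f(\tilde y_i)-f(y_i)\big]. \tag{14}$$

Fix $\theta_*>0$, and suppose that $\theta_t\ge\theta_*$ for all $t\le T$. By Lemma 1, the energies at these steps lie in a compact subset of $(0,\infty)$ that does not depend on $n$ or $T$. Summing (14) produces a step with

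$$\frac1n\sum_i(\sqrt{\tilde y_i}-\sqrt{y_i})^2\le C_*/T,$$

where $C_*$ denotes a constant depending on $\theta_*$. At least $\epsilon n$ rows lie outside $S$, so $|\tilde y_0-y_0|\le C_*/\sqrt T$ as well.

Replacing $y$ by $\tilde y$ therefore changes the left side of (13) by at most $C_*/\sqrt T$. It also turns that side into $\frac1n\sum r_i^\alpha$. Lemma 5 forces $T\le(C_*/\kappa)^2$.

So $\theta_t$ falls below any fixed $\theta_*$ within a bounded number of steps. By (6), $b\theta_{t+1}\le(b\theta_t)^{2-p}$ for some constant $b$. Take $\theta_*=1/(2b)$. ∎

**Theorem 2** *Let $p<1$, $\lambda=\sigma=0$ and $\delta>\delta_p(\rho)$. There are constants $c,C$ such that, if $L_e\ge(\ln n)^C$, then with high probability*

$$\max_i\|x_t[i]-x^\circ[i]\|\le C\exp\big(-c(2-p)^t\big)\qquad\text{for all }t\ge0.$$

*In particular, this holds for every $\delta\in(\rho,1)$ if $p\le0$, or if $p\le2/3$ and $\rho\le4/5$.*

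Proof: Let $c_1$ be the constant in the exponent of Lemma 6. Let $T$ be the first integer with

$$\exp\big(-\tfrac{c_1}2(2-p)^T\big)\le n^{-1-1/(1-p)}.$$

Then $T=O(\ln\ln n)$, so the hypothesis on $L_e$ makes Theorem 1 applicable for all $t\le T$. At these times every row error is at most $C\theta_t$, which proves the claim up to $T$.

The rest is a local argument of the kind used in [4]. Let $\varepsilon_t=\|X_t-X^\circ\|_F\le1/2$. The next weights $g$ are at least $c$ on $S$ and at most $\varepsilon_t^{2-p}$ off $S$. Put $E=X_{t+1}-X^\circ$. Since $AE=0$, (2) gives $\|E\|_F\le C\|E_{S^c}\|_F$. The weighted minimum norm solution $X_{t+1}$ is orthogonal to $E$ in the weighted inner product. Hence

$$\|E_{S^c}\|_F^2\le\varepsilon_t^{2-p}\sum_{g_i>0}\frac{\|E[i]\|^2}{g_i}=-\varepsilon_t^{2-p}\sum_{i\in S}\frac{\langle x^\circ[i],E[i]\rangle}{g_i}\le C\sqrt n\,\varepsilon_t^{2-p}\|E\|_F.$$

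Thus $\varepsilon_{t+1}\le C\sqrt n\,\varepsilon_t^{2-p}$. With $b=(C\sqrt n)^{1/(1-p)}$, this reads $b\varepsilon_{t+1}\le(b\varepsilon_t)^{2-p}$. For large $n$, the choice of $T$ gives $b\varepsilon_T\le\exp(-\frac{c_1}2(2-p)^T)$. Induction proves the claim for $t\ge T$. The last statement follows from Lemma 4. ∎

### 4.3 Below the Threshold

Above $\delta_p(\rho)$, any fixed accuracy is reached in a number of iterations independent of $n$ and $L_e$. Part (a) below shows that the threshold is sharp for this property. Part (b) shows that for $p>2/3$ the failure near the counting limit is permanent.

**Theorem 3** *Let $\lambda=\sigma=0$, $v_i=1$ on $S$, and $L_e\ge C\ln n$.*

*(a) If $\rho<\delta<\delta_p(\rho)$, then with high probability $\|X_t-X^\circ\|_F\ge c\|X^\circ\|_F$ for all $t\le c\ln(L_e/\ln n)$.*

*(b) If $2/3<p<1$, there is $\delta'=\delta'(p,\rho)>\rho$ such that for $\rho<\delta<\delta'$, with high probability,*

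$$\liminf_{t\to\infty}\|X_t-X^\circ\|_F\ge c\|X^\circ\|_F,$$

*and $X^\circ$ is not a global minimizer of $J^{(p)}$ subject to $AX=B$.*

Proof: All rows in $S$ now share the same values, which we denote by the row index 1. Put $r=\gamma_0/\gamma_1$. The recursion depends on $n$ only through $(k/n,m/n)$, and does so continuously. We first replace this pair by $(\rho,\delta)$. By (4) and (13), one step is

$$r\mapsto\varphi(r)=\big(r^2/d(w,r)\big)^\beta,\qquad\text{where }\psi(w,r)=\delta.$$

So $\varphi(r)>r$ exactly when $r^\alpha>d$. Also $\varphi(1)<1$.

As $r$ increases, $w$ and $\ell_0$ increase, while $\ell_1$ and $w/r=\ell_1/(1-\ell_1)$ decrease. Since

$$\frac d{r^2}=\frac{1-\rho}\rho\cdot\frac wr\cdot\frac1r+\Big(\frac1r+\frac wr\Big)\frac{\ell_1}{\ell_0},$$

the map $\varphi$ is increasing.

(a) Choose a blocking pair $(w_*,r_*)$ with $\psi(w_*,r_*)>\delta$. Wherever $\psi\ge\rho$, we have $(1-\rho)/\rho\ge r/(r+w)^2$, and so

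$$\frac{\partial d}{\partial w}=\frac{1-\rho}\rho+r-\frac{r(1-r)^2}{(r+w)^2}>0.$$

Lowering $w$ from $w_*$ until $\psi=\delta$ therefore gives $\varphi(r_*)>r_*$. This strict inequality persists for the actual pair $(k/n,m/n)$ when $n$ is large. Since $\varphi$ is increasing, the orbit of 1 stays above $r_*$. Thus $y_{t,0}\ge c$ for all $t$. Apply Theorem 1 to the rows outside $S$.

(b) Consider the scalar recursion at $\delta=\rho$, where it is still well defined. As $r\to0$, both $w$ and $d$ are of order $\sqrt r$. Since $\alpha<1/2$, we have $\varphi(r)>r$ for small $r$. The orbit of 1 therefore decreases to a fixed point $r>0$.

At this fixed point $\gamma_i=y_i^\beta$, and (4) gives the diversity per row as

$$\frac1n\sum_iy_i^{p/2}=\frac1{n\theta}\sum_i\ell_i(1-\ell_i)(v_i+\tau^2)=\frac{\rho\ell_1}{\gamma_1}=\rho\,\big[\ell_1^\alpha(1+\tau^2)\big]^{-\beta}. \tag{15}$$

We claim that this is less than $\rho$. Put $\mu=1-\ell_1$ and $\nu=\mu/(2-\ell_0)$. Since $(1-\rho)\ell_0=\rho\mu$,

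$$\frac1{1+\tau^2}=1-\nu,\qquad r^\alpha=d=\frac\mu{1-\ell_0}+\frac\mu{(1-\ell_0)^2}\ge2\mu.$$

In particular $\mu\le1/2$. If the claim fails, then $(1-\mu)^\alpha\le1-\nu$. This has two consequences.

First, $1-\mu<(1-\nu)^2$. This implies $\ell_0<\nu$, that is, $\ell_0(2-\ell_0)<\mu$. Hence $\ell_0<0.3$ and $w=\ell_0/(1-\ell_0)<\mu$. So $r=w\mu/(1-\mu)<2\mu^2$. With $z=\sqrt2\mu<1$, the bound $r^\alpha\ge2\mu$ now gives $z^{1-2\alpha}<1/\sqrt2$.

Second, $e^{-\alpha\mu/(1-\mu)}\le(1-\mu)^\alpha\le e^{-\mu/2}$, so $1-2\alpha\le\mu$. Therefore

$$z^{1-2\alpha}\ge(z^z)^{1/\sqrt2}\ge e^{-1/(e\sqrt2)}>0.77>1/\sqrt2.$$

This contradiction proves the claim.

It follows that $\frac1n\sum_i y_{T,i}^{p/2}<\rho$ at some finite step $T$. By continuity, this persists with a fixed margin for $\delta$ near $\rho$ and $n$ large. For such $\delta>\rho$, Theorem 1 gives $J^{(p)}(X_T)\le J^{(p)}(X^\circ)-cn$. The diversity never increases along the iteration [1, Section 4.1]. Hence, for all $t\ge T$,

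$$cn\le J^{(p)}(X^\circ)-J^{(p)}(X_t)\le n^{1-p/2}\|X_t-X^\circ\|_F^p.\qquad∎$$

## 5 Basis Selection from Noisy Data

The same threshold suffices for the regularized algorithm. The signal to noise ratio per entry of $B$ is of order $\sigma^{-2}$, and it need not grow with $n$.

### 5.1 Convergence Analysis

**Theorem 4** *Let $p<1$ and $\delta>\delta_p(\rho)$. There is $c_0>0$ with the following property. Fix $0<\lambda\le c_0$ and $\sigma\ge0$ with $\sigma^{2-p}\le c_0\lambda$, and let $L_e\ge C_\lambda\ln n$. Then, with high probability, (1) converges to a matrix $X_\infty$ whose row support is exactly $S$, and*

$$\max_i\|x_\infty[i]-x^\circ[i]\|\le C(\sigma+\lambda).$$

Proof: Here $c$ and $C$ do not depend on $\lambda$. Put $\omega=1+\sigma/\lambda$ and $\zeta=C_0(\sigma+\lambda)$, and define

$$\mathcal R=\{X:\max_i\|x[i]-x^\circ[i]\|\le\zeta\}.$$

We first choose $C_0$ large and then $c_0$ small. This makes $\lambda$, $\zeta$ and $\zeta^{1-p}\omega\le\zeta^{2-p}/\lambda$ as small as we wish. The weights computed from any point of $\mathcal R$ are then regular at scale $\lambda$, with constants independent of $C_0$.

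*Step 1: entering $\mathcal R$.* By (6), $\theta_{t+1}\le C_1(\lambda+\theta_t^{2-p})$. Choose $\theta_*>0$ with $C_1\theta_*^{1-p}\le1/2$. By Lemma 6, the noiseless recursion reaches $\theta_*/2$ in a bounded number of steps. During these steps its weights stay in a fixed compact subset of $(0,\infty)$.

On such a set, one step of (4)–(5) is Lipschitz in $(\ln\gamma,\lambda,\sigma)$ in the maximum norm, uniformly in $n$. Indeed, the equation defining $\theta$ has derivative $-(m-\sum\ell_i^2)\le-\epsilon^2n$ with respect to $\ln\theta$. So for small $c_0$ the noisy recursion reaches $\theta_*$.

From then on $\theta_{t+1}\le C_1\lambda+\theta_t/2\le\theta_*$. Thus $\theta_T\le3C_1\lambda$ at a deterministic time $T\le C_\lambda$. By Theorem 1, all row errors of $X_T$ are at most $\zeta/2$. By (10) and the bound on $D_T$, each primed iterate at time $T$ is within Frobenius distance $C_\lambda$ of $X_T$, with row $i$ omitted.

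*Step 2: a contraction estimate.* Let $F$ denote one iteration of (1), and $F'$ one unclipped iteration of the primed problem. Call $X\in\mathcal R$ *tame* if the matrix $U$ computed from its weights satisfies $\|u_j\|\le2C_2$ on $S$ and $\|u_j\|\le2C_2\omega$ off $S$. The constant $C_2$ is fixed in Step 3, independently of $C_0$ and $c_0$.

Let $X$ be tame with $F(X)\in\mathcal R$, and let $Y\in\mathcal R$ have weights $G'$. With index $i$ omitted from all matrices, (8) gives

$$F(X)-F'(Y)=(I-G'A^TM'^{-1}A)(G-G')U+G'A^TM'^{-1}a_i\big(x^\circ[i]-F(X)[i]\big).$$

As functions of the rows, the weights are $C$-Lipschitz on $S$ and $C\zeta^{1-p}$-Lipschitz off $S$. Lemma 2 therefore gives

$$\|F(X)-F'(Y)\|_F\le C(\lambda+\zeta^{1-p}\omega)\|X-Y\|_F+C\zeta\le\tfrac12\|X-Y\|_F+1. \tag{16}$$

If no column is deleted, the term containing $a_i$ is absent. So for every tame $X$ and every $Y\in\mathcal R$,

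$$\|F(X)-F(Y)\|_F\le\tfrac12\|X-Y\|_F,\qquad\|U(X)-U(Y)\|_F\le C_\lambda\|X-Y\|_F. \tag{17}$$

*Step 3: staying in $\mathcal R$.* From time $T$ on, project each primed iterate row by row onto $\mathcal R$ instead of clipping its weights. The primed trajectory remains independent of $a_i$. The projection does not increase distances to points of $\mathcal R$.

Let $T\le t\le n$. Suppose that $X_t\in\mathcal R$ and that all primed iterates are within a distance $D$ of it, where $2\le D\le C_\lambda$. The matrix $M'$ has at least $m-k$ eigenvalues below $C\lambda$. Hence (3) and (7) give

$$q_i\ge c/\lambda,\qquad\|a_i^T\Lambda'\|\le C\omega,\qquad\|e_i\|\le C\|U\|\,D\,\lambda^{-1}\sqrt{(\ln n)/n}\le C_\lambda\xi\le1.$$

By (9), there is a constant $C_2$ with $\|u_i\|\le C_2$ on $S$ and $\|u_i\|\le C_2\omega$ off $S$. Also by (9), all row errors of $X_{t+1}$ are at most $C\lambda\omega\le\zeta/2$. So $X_t$ is tame, and (16) preserves the distance bound $D$. By induction these conclusions hold for all $T\le t\le n$.

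*Step 4: convergence.* By (17), $\|X_{n+1}-X_n\|_F\le C\sqrt n\,2^{T-n}$. Consider the closed ball about $X_n$ of radius $2\|X_{n+1}-X_n\|_F$. For large $n$ it lies in $\mathcal R$. By (17), it consists of tame points and is mapped into itself. Hence $F$ is a contraction on this ball, and the iterates converge to a tame fixed point $X_\infty\in\mathcal R$.

The rows of $X_\infty$ in $S$ are nonzero because $\zeta<1$. For $j\notin S$,

$$\|x_\infty[j]\|=\|x_\infty[j]\|^{2-p}\|u_j\|\le2C_2\zeta^{1-p}\omega\|x_\infty[j]\|\le\tfrac12\|x_\infty[j]\|,$$

so these rows vanish. ∎

### 5.2 Practical Considerations

With many diverse measurement vectors and $m$ close to $k$, the results favor $p\le2/3$. Theorem 4 also bears on the choice of $\lambda$ discussed in [1]. Every fixed positive $\lambda$ in $[\sigma^{2-p}/c_0,\,c_0]$ gives exactly the $k$ correct rows, without $k$ being known.

The constants are not optimized. They depend on the dynamic range $R$ and on the distance to the threshold, as does the exponent of $\ln n$ in Theorem 2. We have not treated bounded $L_e$ or $k=o(n)$. Outside the range of Theorem 3(b), we do not know whether the stall in Theorem 3(a) is permanent.
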